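# A Short Proof of the Finiteness Criterion for Regret and Redundancy in Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract**—Grünwald and Harremoës gave seven equivalent conditions for a left-truncated one-dimensional exponential family to have a finite Shtarkov integral. We prove their theorem, with no additional assumptions, from two pointwise bounds and one lemma. If the family has a limiting member at its open end, the bounds give all seven conditions. If it has none, the lemma shows that its members become asymptotically orthogonal, and all seven fail. We also give a short proof that the Shtarkov integral is at most one plus half the Jeffreys integral, which contains their theorem that an infinite Shtarkov integral forces an infinite Jeffreys integral.

## I. PRELIMINARIES

### A. Background of the problem

A statistical model admits a normalized maximum likelihood code only when its Shtarkov integral is finite [1]. Grünwald and Harremoës [2, Thm. 1] found that, for one-dimensional exponential families, this is equivalent to finite minimax redundancy, to finite capacity, and to the finiteness of one of two limits of information divergence. Our aim is to prove these equivalences as directly as possible.

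The proof of that theorem is omitted in [2] and in the announcement [3], and we know of no complete proof in print. Our point of comparison is therefore the route outlined in [2]. It treats the two divergence limits separately, through two structure theorems [2, Thms. 3 and 6] involving the canonical and the mean value parametrization. It expresses the Shtarkov integral through the maximum likelihood estimator, and it identifies capacity with minimax redundancy. Particular families have received arguments of their own. Divergence of the Shtarkov integral for the family generated by the uniform distribution is deferred to a long calculation in [2, Ex. 8], and Merhav [4] gives separate arguments for the regret and the redundancy of the zeta family.

We keep from [2] the two ways in which the Shtarkov integral can be finite, and the term *closable* from its Table I. The simplification lies in how the criterion is proved. The Hellinger affinity is symmetric, so a single estimate of it settles both divergence limits, and the same estimate settles the capacity. Bounding mutual information from below by pairwise affinities is an idea we take from Haussler and Opper [5]. The related principle that escaping probability mass forces infinite redundancy appears in Haussler [6].

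### B. Definitions and normalization

For a nonzero measure $Q$ on $\mathbb R$, put $Z(\beta)=\int e^{\beta x}\,dQ(x)$ and $\Gamma^{\rm can}=\{\beta: Z(\beta)<\infty\}$. For $\beta\in\Gamma^{\rm can}$, let $P_\beta$ have $Q$-density
$$p_\beta(x)=e^{\beta x}/Z(\beta).$$
In the interior of $\Gamma^{\rm can}$, the distribution $P_\beta$ has finite mean $\mu_\beta=(\log Z)'(\beta)$ and finite variance $I_\beta=(\log Z)''(\beta)$. Fix an interior point $\beta^\circ$. The *left-truncated family* has parameter set $\Gamma=\Gamma^{\rm can}\cap[\beta^\circ,\infty)$. We write
$$b=\sup\Gamma,\qquad s=\sup\operatorname{supp}Q,$$
and allow either to be $+\infty$. Logarithms are natural, and $D(\alpha\|\beta)$ abbreviates the information divergence $D(P_\alpha\|P_\beta)$.

Let $m(x)=\sup_{\beta\in\Gamma}p_\beta(x)$. The quantities under study are the following.

- The *Shtarkov integral* is $S=\int m\,dQ$.
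- The *minimax regret* is $\inf_r\operatorname{ess\,sup}\log(m/r)$, where $r$ ranges over probability densities with respect to $Q$.
- The *minimax redundancy* is $\inf_R\sup_{\beta\in\Gamma}D(P_\beta\|R)$, where $R$ ranges over probability distributions. We say that $R$ *dominates* the family if the inner supremum is finite.
- The *capacity* is $\sup_w\int D(P_\beta\|P_w)\,dw(\beta)$, where $w$ ranges over priors on $\Gamma$ and $P_w=\int P_\beta\,dw(\beta)$.

None of these changes if we replace $Q$ by $P_{\beta^\circ}$ and $\beta$ by $\beta-\beta^\circ$. We therefore assume in all proofs that $\beta^\circ=0$ and $Q=P_0$, a probability measure with finite mean. We are also free to translate $x$.

## II. WHY ARE THE CONDITIONS EQUIVALENT?

Conditions C1–C7 below are those of [2, Thm. 1], in the same order.

**Theorem 1 (Grünwald and Harremoës):** If a left-truncated one-dimensional exponential family satisfies one of the following conditions, it satisfies all of them.

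- **C1.** $S<\infty$.
- **C2.** The family has finite minimax regret.
- **C3.** The family has finite minimax redundancy.
- **C4.** Some distribution dominates the family.
- **C5.** Some member of the family dominates it.
- **C6.** The capacity is finite.
- **C7.** For some $\alpha\in\Gamma$, at least one of $D(\alpha\|\beta)$ and $D(\beta\|\alpha)$ has a finite limit as $\beta\uparrow b$.
- **C8.** The family is *closable*: either $b<\infty$ and $Z(b)<\infty$ (the $\beta$-case), or $s<\infty$ and $Q(\{s\})>0$ (the $\mu$-case).

*Example 2:* The family generated by the uniform distribution on $[-1,1]$ has $b=\infty$ and no atom at $s=1$, so it is not closable. The zeta family has $Z(\beta)=\sum_{k\ge1}k^\beta$, which diverges at $b=-1$, and $s=\infty$. It is not closable either. The inverse Gaussian family falls in the $\beta$-case and the Bernoulli family in the $\mu$-case.

We begin the proof with the implications that hold for any model. If $m\le e^Kr$ almost everywhere, then $S\le e^K$. If $S<\infty$, then $r=m/S$ has regret $\log S$. Thus C1 ⇔ C2. Taking $P_\beta$-expectations in $\log(p_\beta/r)\le K$ gives C2 ⇒ C3. The implications C3 ⇔ C4 ⇐ C5 are immediate. Finally, C4 ⇒ C6 follows from the chain rule for divergence in the form [7, Ch. 4]
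$$\int D(P_\beta\|R)\,dw(\beta)=\int D(P_\beta\|P_w)\,dw(\beta)+D(P_w\|R),$$
which holds for every prior $w$ and every distribution $R$.

So C1 implies C2, C3, C4 and C6, and each of C1–C5 implies C6. It remains to show that a closable family satisfies C1, C5 and C7, and that any other family violates C6 and C7.

### A. $\beta$-Case

Translate $x$ so that $Q$ has mean $0$. Jensen's inequality gives $Z(\beta)\ge1$, and hence
$$p_\beta(x)\le e^{\beta x}\le 1+e^{bx}\qquad(0\le\beta\le b).$$
Thus $S\le1+Z(b)$, which is C1. By the same bound and dominated convergence,
$$D(0\|\beta)=\log Z(\beta)\to\log Z(b),$$
which is C7. For $0\le\beta<b$ we have $\mu_\beta\ge0$, because $xe^{\beta x}\ge x$. Therefore
$$D(\beta\|b)=(\beta-b)\mu_\beta-\log Z(\beta)+\log Z(b)\le\log Z(b).$$
So $P_b$ dominates the family, which is C5.

### B. $\mu$-Case

Translate $x$ so that $s=0$, and let $q=Q(\{0\})>0$. Here $b=\infty$ and $Z(\beta)\ge q$, so
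$$p_\beta(x)\le 1/q\qquad(\beta\ge0,\ x\le0).$$
Thus $S\le1/q$ and $D(\beta\|0)=\int p_\beta\log p_\beta\,dQ\le\log(1/q)$, which are C1 and C5. As $\beta\to\infty$, bounded convergence gives first $Z(\beta)\to q$, so that $p_\beta\to q^{-1}\mathbf 1_{\{0\}}$ on $(-\infty,0]$, and then $D(\beta\|0)\to\log(1/q)$. This is C7.

### C. Non-closable case

For distributions $P,R$ with positive $Q$-densities $p,r$, the *Hellinger affinity* is $A(P,R)=\int\sqrt{pr}\,dQ$. It is symmetric, and Jensen's inequality gives the standard bound
$$D(P\|R)=-2\int\log\sqrt{r/p}\;dP\ \ge\ -2\log A(P,R).\tag{1}$$

**Lemma 3:** If the family is not closable, then $A(P_\alpha,P_\beta)\to0$ as $\beta\uparrow b$, for every $\alpha\in\Gamma^{\rm can}$.

*Proof:* Fix $t<s$. For $\beta\in\Gamma$,
$$P_\beta(X\le t)\le \frac{e^{\beta t}}{Z(\beta)}=\left(\int e^{\beta(x-t)}\,dQ(x)\right)^{-1}.$$
The pointwise limit of the integrand as $\beta\uparrow b$ has infinite integral. Indeed, if $b<\infty$, that integral is $e^{-bt}Z(b)=\infty$. If $b=\infty$, the limit is infinite on $(t,\infty)$, a set of positive $Q$-measure. By Fatou's lemma, $P_\beta(X\le t)\to0$.

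Applying the Cauchy–Schwarz inequality on each side of $t$ gives
$$A(P_\alpha,P_\beta)\le\sqrt{P_\beta(X\le t)}+\sqrt{P_\alpha(X>t)}.$$
Let first $\beta\uparrow b$ and then $t\uparrow s$. The last term tends to $0$, since either $s=\infty$ or there is no atom at $s$. ∎

Suppose now that the family is not closable. By Lemma 3 and (1), both $D(\alpha\|\beta)$ and $D(\beta\|\alpha)$ tend to infinity for every $\alpha$. So C7 fails.

Given $n$, use Lemma 3 to choose $\beta_1,\dots,\beta_n\in\Gamma$ one after another so that $A(P_{\beta_i},P_{\beta_j})\le1/n$ for $i\ne j$. Let $w$ be the uniform prior on these points. Since the square root is subadditive,
$$A(P_{\beta_i},P_w)\le\frac1{\sqrt n}\sum_{j=1}^nA(P_{\beta_i},P_{\beta_j})\le\frac2{\sqrt n}.$$
By (1), $D(P_{\beta_i}\|P_w)\ge\log(n/4)$ for each $i$. The capacity is thus at least $\log(n/4)$ for every $n$, so C6 fails. This completes the proof of Theorem 1. ∎

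*Remark 4:* The proof covers the usual variations in the definitions.

1) The extended family of [2] adjoins the point mass $\delta_s$ in the $\mu$-case. Its density $q^{-1}\mathbf 1_{\{s\}}$ obeys the same bound $1/q$.
2) The dominating member in C5 and the parameter $\alpha$ in C7 may be allowed to come from all of $\Gamma^{\rm can}$. We found them in $\Gamma$ for closable families, and our arguments exclude them throughout $\Gamma^{\rm can}$ for the others.
3) The essential supremum in the regret may be replaced by the supremum over the support of $Q$. This can only increase the regret, and in both closable cases $m$ is finite on the whole support, so that $m/S$ has regret $\log S$ at every point of it.

## III. WHY DOES JEFFREYS BOUND SHTARKOV?

Let $J=\int_0^b I_\beta^{1/2}\,d\beta$ be the Jeffreys integral of the left-truncated family. Theorem 9 of [2] states that $S=\infty$ implies $J=\infty$. This follows from an identity whose proof is independent of Section II.

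**Theorem 5:** Every left-truncated family satisfies
$$S=1+\frac12\int_0^b E_\beta|X-\mu_\beta|\,d\beta\ \le\ 1+\frac J2 .$$

*Proof:* For $0\le\beta<b$ we have $\partial_\beta p_\beta(x)=(x-\mu_\beta)p_\beta(x)$, and $\mu_\beta$ is nondecreasing. So $\beta\mapsto p_\beta(x)$, which is continuous on $\Gamma$, first rises and then falls, where either phase may be absent. Its supremum is its initial value $p_0(x)=1$ plus its total rise:
$$m(x)=1+\int_0^b(x-\mu_\beta)^+\,p_\beta(x)\,d\beta .$$
Integrate with respect to $Q$, exchange the integrals by Tonelli's theorem, and use
$$E_\beta(X-\mu_\beta)^+=\tfrac12E_\beta|X-\mu_\beta|\le\tfrac12I_\beta^{1/2}.\qquad∎$$

The same argument applies to a compact parameter interval. For the unit-variance Gaussian location family on an interval of length $L$, it returns the known value $1+L/\sqrt{2\pi}$ [1, Ch. 11].

## IV. DISCUSSION

Table I collects what the proof of Theorem 1 gives in each case.

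**TABLE I.** The three cases, normalized as in Section II

| Case | Shtarkov integral | Dominating member | Divergence as $\beta\uparrow b$ |
|---|---|---|---|
| $\beta$ | at most $1+Z(b)$ | $P_b$ | $D(0\Vert\beta)\to\log Z(b)$ |
| $\mu$ | at most $1/q$ | $P_0$ | $D(\beta\Vert0)\to\log(1/q)$ |
| not closable | infinite | none | both tend to $\infty$ |

The proof never locates a maximum likelihood estimate and never inverts $\beta\mapsto\mu_\beta$. For this reason steep and nonsteep families, and discrete, continuous and mixed measures, need no separate treatment. The structure theorems of [2] are not used, and of the redundancy–capacity theorem only the elementary inequality is needed.

One-dimensionality enters through the single open end of the parameter set and the threshold $t$ in Lemma 3. According to [2, Sec. IV], regret and redundancy need not be finite together in three dimensions. The inequality of Theorem 5 has no converse, since [2, Sec. III-C] exhibits a family with $S<\infty$ and $J=\infty$.

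## REFERENCES

[1] P. Grünwald, *The Minimum Description Length Principle*. MIT Press, 2007.

[2] P. Grünwald and P. Harremoës, "Finiteness of redundancy, regret, Shtarkov sums, and Jeffreys integrals in exponential families," in *Proc. IEEE Int. Symp. Information Theory*, Seoul, 2009, pp. 714–718.

[3] P. Grünwald and P. Harremoës, "Regret and Jeffreys integrals in exp. families," arXiv:0903.5399, 2009.

[4] N. Merhav, "Statistical physics of coding for the integers," arXiv:2604.00858, 2026.

[5] D. Haussler and M. Opper, "Mutual information, metric entropy and cumulative relative entropy risk," *Ann. Statist.*, vol. 25, no. 6, pp. 2451–2492, 1997.

[6] D. Haussler, "A general minimax result for relative entropy," *IEEE Trans. Inform. Theory*, vol. 43, no. 4, pp. 1276–1280, 1997.

[7] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.
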